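\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\sP}{\mathsf{P}}

\begin{document}
\title{Private Key Capacity of the State-Dependent Gaussian Broadcast Channel With Many Receivers and Rate-Limited Public Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A transmitter that knows an additive Gaussian state non-causally distributes private keys over a scalar Gaussian broadcast channel with independent noises and an eavesdropper. The receivers form clusters, and each cluster has a limited total rate of public feedback. We determine the exact tradeoff between the total key rates and the feedback rates of the clusters when the cluster sizes are unrestricted, the discussion is interactive, and the transmitter's public messages are free. In the absence of state, the whole region is achieved with a publicly silent transmitter and one round in which the receivers speak in turn. In the presence of state, we find the capacity of this one-round model when all noise variances are equal. In the optimal scheme, only receivers with unusually favorable noise decode. It exceeds quantization and binning of a Gaussian input by an unbounded factor at low feedback rates. For any fixed number of receivers, including one, we also find the optimal number of key bits per feedback bit. This is done for Gaussian channels with a stronger eavesdropper and, in single-letter form, for finite state-dependent channels of positive capacity with conditionally independent outputs.
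\end{abstract}

\section{Introduction}

Maurer \cite{maurer} and Ahlswede and Csisz\'ar \cite{ac} showed that public discussion makes key agreement over a noisy channel possible even when the eavesdropper has the better channel. The channel model was extended to many terminals in \cite{cn08}, \cite{ga}, and to channels whose state is known at the transmitter in \cite{kdw}, \cite{bunin}. Bahrami, Bereyhi, Salehkalaibar and Aref \cite{source} combined these two directions. Among other results, they gave an inner bound for two private keys over a state-dependent broadcast channel with one round of public feedback. In these capacity results and bounds, the feedback is either absent or unlimited.

Rate-limited discussion is best understood in the source model. The one-way tradeoff was found by Csisz\'ar and Narayan \cite{cn00} and, for Gaussian sources, by Watanabe and Oohama \cite{wo}. Liu, Cuff and Verd\'u \cite{lcv} studied key bits per bit of interaction when the eavesdropper sees only the discussion. In the channel model, the transmitter can also design its input as a code. There are results for rate-limited \emph{secure} feedback \cite{afjk}, and for public acknowledgments or channel reports over erasure and fading channels \cite{czap}, \cite{arq}, \cite{hra}. To our knowledge, for the Gaussian channel without fading, even the slope of the key rate at zero public feedback has not been determined.

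The network that motivates \cite{source} has a trusted center and several clusters, each containing a number of end nodes. The end nodes are then left out of the analysis. We keep them, and ask how much private key each cluster can obtain from a given total rate of feedback. As in the Gaussian CEO problem \cite{oohama}, the total rate is constrained and the number of nodes is not. We study two models:
\begin{itemize}
\item \emph{With Interactive Discussion}: The terminals may speak at any time and the channel input may adapt. Only the messages of the nodes are counted.
\item \emph{With One Round of Feedback}: The transmitter never uses the public channel. After the transmission, the nodes speak once each, in turn.
\end{itemize}

For the first model we find the capacity region. A cluster with noise variance $N$ and feedback rate $r$ behaves like a single receiver with a smaller noise variance $t$ and a secure link of rate $rt/(N-t)$, for the least favorable $t$. Without state, the second model has the same region. With state and equal noise variances, we determine its capacity, which is strictly smaller. We also find the key rate per unit of feedback for a fixed number of nodes.

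The achievability proof splits each auxiliary codeword into many correlated pieces of low rate. Each piece is binned too coarsely for a typical node to decode it. The first node whose noise allows it to decode a piece says so, and keeps that piece. The scheme draws on advantage distillation \cite{maurer}, acknowledgment-based key sharing \cite{arq}, multiuser diversity \cite{sh} and Marton coding \cite{marton}. The converse uses reverse hypercontractivity in the way introduced by Liu and \"Ozg\"ur \cite{lo} for the relay channel. We extend their inequality to interactive protocols with many nodes, and show that the scheme meets it.

Section II defines the models, Section III states the results, and Section IV contains the proofs.

\section{Problem Definition}

Logarithms are natural, $[x]^+=\max\{x,0\}$, and $X^n=(X_1,\ldots,X_n)$. For a finite-valued $K$, we write $\Delta(K|V)$ for the total variation distance between $P_{KV}$ and the product of the uniform law and $P_V$.

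There are $L$ clusters, and cluster $a$ has $m_a$ nodes. At time $i$, node $\nu$ and the eavesdropper observe
\[
Y_{\nu,i}=T_i+\xi_{\nu,i},\qquad Z_i=T_i+\xi_{e,i},\qquad T_i=X_i+S_i .
\]
The state and the noises are mutually independent, i.i.d.\ in time, and centered Gaussian. The state has variance $Q\geq0$, and the transmitter knows $S^n$ in advance. The noise variance is $N_a>0$ at each node of cluster $a$, and $N_e>0$ at the eavesdropper. The input satisfies $\E\|X^n\|^2\leq nP$ with $P>0$. Every terminal has private randomness.

\subsection{The Model With Interactive Discussion}

Before, between and after the channel uses, the transmitter and the nodes publish messages from fixed finite sets according to a fixed finite schedule. Each message and each channel input may depend on everything its sender knows at that time. Let $\Psi$ be the transcript, and let $\cM_a$ be the product of the message sets of all nodes in cluster $a$. At the end, node $\nu$ selects a key $K_\nu\in\mathcal K_\nu$, and the transmitter forms an estimate $\hat K_\nu$. We write $\bK_a$ for the keys of cluster $a$ and $\bK$ for all keys.

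The keys must also be private from other nodes. A set $D$ of nodes is a \emph{coalition} if the reciprocals of their noise variances add up to at most $1/N_e$. When $N_e\leq\min_aN_a$, every single node is a coalition, which gives the privacy requirement of \cite{source}. Let $O_D$ consist of the outputs and the private randomness of the nodes in $D$.

\begin{definition}
A pair $(\mathbf R,\mathbf r)\in\mathbb R_+^L\times\mathbb R_+^L$ is achievable with cluster sizes $m_1,\ldots,m_L$ if there are protocols with $\log|\mathcal K_\nu|=O(n)$ such that, as $n\to\infty$,
\begin{align}
&\Pr\{K_\nu\neq\hat K_\nu\text{ for some }\nu\}\to0,\label{rel}\\
&\Delta(\bK\,|\,Z^n,\Psi)\to0,\label{sec}\\
&\Delta((K_\nu)_{\nu\notin D}\,|\,O_D,\Psi)\to0\quad\text{for every coalition }D,\label{priv}\\
&\liminf\frac1n\sum_{\nu\text{ in cluster }a}\log|\mathcal K_\nu|\geq R_a,\qquad \limsup\frac1n\log|\cM_a|\leq r_a\quad\text{for every }a.
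\end{align}
\end{definition}

Condition \eqref{rel} is reliability. Conditions \eqref{sec} and \eqref{priv} require strong secrecy, uniformity and mutual independence of the keys. The cluster sizes stay fixed while $n$ grows.

\begin{definition}
The capacity region $\cC$ is the closure of the set of pairs that are achievable with some cluster sizes.
\end{definition}

\subsection{The Model With One Round of Feedback}

Here the transmitter publishes nothing. After the last channel use, each node publishes one message. The nodes speak in a fixed order and hear the earlier messages. (In \cite{source}, the two receivers speak simultaneously.)

\begin{definition}
The region $\cC_1$ is defined as $\cC$ is, using only one-round protocols.
\end{definition}

\section{Main Results}

Put $\bar P=(\sqrt P+\sqrt Q)^2$ and
\[
\mu_a(t)=\frac{t}{N_a-t}\quad(0<t<N_a),\qquad g(p,t)=\frac12\log\frac{1+p/t}{1+p/N_e}.
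\]
When $L=1$, we drop the cluster index.

\subsection{The Model With Interactive Discussion}

\begin{theorem}[Capacity Region]\label{th1}
A pair $(\mathbf R,\mathbf r)\in\mathbb R_+^{2L}$ belongs to $\cC$ if and only if the following holds for every choice of $t_a\in(0,N_a)$, $a=1,\ldots,L$. After the clusters are renumbered so that $t_1\geq\cdots\geq t_L$, there are numbers $\bar P=p_0\geq p_1\geq\cdots\geq p_L\geq0$ with
\begin{equation}\label{region}
R_a\leq[g(p_{a-1},t_a)-g(p_a,t_a)]^++\mu_a(t_a)\,r_a,\qquad a=1,\ldots,L.
\end{equation}
The region is achieved by one public message of the transmitter followed by one round of feedback. If $Q=0$, then $\cC_1=\cC$.
\end{theorem}
\emph{Proof}: See Section IV.~B.

The bracketed terms describe the secrecy capacity region of a Gaussian broadcast channel with noise variances $t_a$ and no feedback \cite{eu}. For one cluster, the largest total key rate is
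\begin{equation}\label{one}
C(r)=\inf_{0<t<N}\left\{\left[\frac12\log\frac{1+\bar P/t}{1+\bar P/N_e}\right]^++\frac{rt}{N-t}\right\}.
\end{equation}

\emph{Remark 1:} Let $N_e=N$, so that no key is possible without feedback. Then \eqref{one} gives $C(r)\sim\sqrt{2r\bar P/(\bar P+N)}$ as $r\to0$. In the scheme of \cite{source}, each node quantizes its output and bins the result. With an i.i.d.\ Gaussian input, that scheme yields at most $r\bar P/(\bar P+N)$ for any number of nodes, by \cite{wo} applied to each node. For $\bar P=N$ and $r=0.01$, the two values are about $0.098$ and $0.005$.

\subsection{The Model With One Round of Feedback}

Theorem \ref{th1} settles this model for $Q=0$. For $Q>0$, a transmitter that cannot speak has to give up part of the amplification of the state.

\begin{theorem}[Capacity With State]\label{th2}
Let $L=1$, $N_e=N$, $Q>0$ and $r>0$. Define
\[
\Phi(p,\omega)=\inf_{0<t<N}\left\{\frac12\log\frac{p+t}{p\sin^2\omega+t}+\frac{rt}{N-t}\right\}.
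\]
The largest $R$ with $(R,r)\in\cC_1$ is
\begin{equation}\label{c1}
C_1(r)=\sup\left\{\Phi(p,\omega)-\frac12\log\frac{p+N}{p\sin^2\omega+N}\right\},
\end{equation}
where the supremum is over $p\geq0$ and $\varphi,\omega\in[0,\pi/2]$ subject to
\begin{align}
p+Q-2\sqrt{pQ}\cos\varphi&\leq P,\label{pow}\\
-\log\sin\big(\min\{\varphi+\omega,\pi/2\}\big)&\leq\Phi(p,\omega).\label{cover}
\end{align}
\end{theorem}
\emph{Proof}: See Section IV.~C.

\emph{Remark 2:} In this setting $C_1(r)<C(r)$. Indeed, the supremum is attained because $\Phi$ is upper semicontinuous. The objective equals $\inf_t\{g(p,t)-g(p\sin^2\omega,t)+\mu(t)r\}$, which is below \eqref{one} unless $p=\bar P$ and $\omega=0$. In that case \eqref{pow} forces $\varphi=0$, which violates \eqref{cover}.

The next result needs only one node per cluster. It also covers \emph{finite channels}, by which we mean the following. All alphabets are finite, there is no power constraint, the state is i.i.d.\ with full support, and $T=(X,S)$. Given $T$, the outputs are independent, with law $W_a(\cdot|T)$ at each node of cluster $a$ and $W_e(\cdot|T)$ at the eavesdropper. The channel from $X$ to each node, averaged over the state, has positive capacity. Condition \eqref{priv} is omitted.

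For a finite channel, let $\kappa_a\in[0,\infty]$ be the infimum of the numbers $\kappa\geq0$ such that
\begin{equation}\label{kappa}
D(P'_Y\|\pi W_a)-D(P'_TW_e\|\pi W_e)\leq(1+\kappa)\,D(P'_{Y|T}\|W_a|P'_T)
\end{equation}
for all laws $\pi$ of $T$ and all laws $P'_{TY}\ll\pi\times W_a$. Here $\pi W$ denotes the output law. For the Gaussian channel with $N_e<\min_aN_a$, let
\[
\kappa_a=\frac{N_e}{N_a-N_e}.
\]

\begin{theorem}[Key Bits per Feedback Bit]\label{th3}
Consider a finite channel, or the Gaussian channel with $N_e<\min_aN_a$. For all cluster sizes, every pair achievable with interactive discussion satisfies $R_a\leq\kappa_ar_a$ whenever $\kappa_a<\infty$. Conversely, for each $a$ let $\kappa'_a=0$ or $0<\kappa_a'<\kappa_a$. Then the rates $R_a=\kappa'_ar_a$ are achievable for all sufficiently small $\mathbf r$, with one node per cluster, by a one-round protocol in which the nodes speak simultaneously.
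\end{theorem}
\emph{Proof}: See Section IV.~D.

\emph{Remark 3:} The case $L=1$ includes the ordinary wiretap channel. For $L=2$, the protocol is of exactly the type used in \cite{source}. In the Gaussian case, quantization and binning of a Gaussian input gives less than $N_e/N_a$ key bits per feedback bit. We do not determine the full tradeoff for fixed cluster sizes or for simultaneous messages. In both of those cases, Theorem \ref{th1} remains an outer bound.

\section{Proofs}

For $t>0$, let $Z_t$ be $T$ plus Gaussian noise of variance $t$, independent of everything used in the protocol. Since the eavesdropper is passive, $Z^n$ may be identified with $Z_{N_e}^n$. Besides standard facts from \cite{ek}, we use four tools.

\emph{(T1) Random binning} \cite{yag}. Consider $d$ i.i.d.\ copies of $(U_1,\ldots,U_k,\Omega)$ with finite-valued $U_j$. Bin each sequence $U_j^d$ independently at rate $B_j$, and let $F$ be the tuple of bin indices. If $\sum_{j\in A}B_j<H(U_A|\Omega)$ for all nonempty $A$, then the mean of $\Delta(F|\Omega^d)$ over the binning tends to zero. The alphabet of $\Omega$ is arbitrary. Indeed, discard the sequences with $P(u_A^d|\Omega^d)>e^{-d(H(U_A|\Omega)-\epsilon)}$ for some $A$. The conditional mass of a bin, multiplied by the number of bins, then has variance at most $\sum_{A\neq\emptyset}\exp\{d(\sum_{j\in A}B_j-H(U_A|\Omega)+\epsilon)\}$.

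\emph{(T2) Continuity.} If a variable takes $e^{O(d)}$ values, a change of $o(1)$ in total variation in the joint law changes its conditional entropy by $o(d)$.

\emph{(T3) Reverse hypercontractivity} \cite{borell}, in the form of \cite[(21)--(22)]{lo}. Let $\xi$ be standard Gaussian in $\mathbb R^n$ and $\sP_sf(x)=\E f(x+\sqrt s\,\xi)$. For $f:\mathbb R^n\to[0,1]$ and $0<t<N$,
\begin{equation}\label{rhc}
\frac{N}{N-t}\log\sP_Nf(x)\leq\E\log\sP_{N-t}f(x+\sqrt t\,\xi)\leq\log\sP_Nf(x).
\end{equation}
The inequality on the right is Jensen's.

\emph{(T4) Entropy power.} Let $G$ be finite-valued, let the noise in $Z_t^n$ be independent of $(G,T^n)$, and let $\E\|T^n\|^2\leq np$. Put $e_G(t)=\exp\{\frac2nh(Z_t^n|G)\}/(2\pi e)$. This function is concave in $t$. For each value of $G$ this is Costa's theorem \cite{costa85}, and geometric means preserve concavity. For $t<t'$, the entropy power inequality gives $e_G(t')\geq e_G(t)+t'-t$. Since $e_G(t)\leq p+t$,
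\begin{equation}\label{epi}
e_G(t)/e_G(t')\leq(p+t)/(p+t').
\end{equation}
Finally, $e_G'(t)/e_G(t)=1/t-\E\|T^n-\E[T^n|Z_t^n,G]\|^2/(nt^2)$ by \cite{gsv}.

\subsection{The Coding Scheme}

Let $\cA$ be the closure of the pairs achievable, without condition \eqref{priv}, by one public message of the transmitter of length $O(n)$ followed by one round of feedback. Let $\cA_1$ be the same set without the transmitter's message. In both cases the keys are required to be bit strings. Both sets are convex by time sharing. It is enough to meet the power constraint with $P+\epsilon$ for every $\epsilon>0$, because the transmitter can idle for a small fraction of the time.

The first lemma holds for both Gaussian and finite channels. Fix a law of $(S,X,U_1,\ldots,U_k)$ with the given state marginal and finite-valued $U_j$, and with $\E X^2\leq P$ in the Gaussian case. Partition the indices into sets $\cI_1,\ldots,\cI_L$, one for each cluster, and put $\cI_{<a}=\bigcup_{a'<a}\cI_{a'}$. For $j\in\cI_a$, generate $Y_j'$ from $(T,U_j)$ by a test channel $W_j'$, which models a node with favorable noise. With $W_a$ denoting the true channel of cluster $a$, put
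\[
E_j=D(W_j'\|W_a|P_{TU_j})<\infty,\qquad B_j=H(U_j|Y_j')+E_j,\qquad B(A)=\sum_{j\in A}B_j .
\]

\begin{lemma}\label{code}
Suppose that
\begin{equation}\label{condz}
B(A)<H(U_A|Z,U_{\cI_{<a}})\quad\text{for all $a$ and all nonempty }A\subseteq\cI_a .
\end{equation}
Then $\cA$ contains the pair
\[
R_a=H(U_{\cI_a}|Z,U_{\cI_{<a}})-B(\cI_a),\qquad r_a=\sum_{j\in\cI_a}E_j .
\]
The pair belongs to $\cA_1$ if, in addition,
\begin{equation}\label{conds}
B(A)<H(U_A|S)\quad\text{for all nonempty }A\subseteq\{1,\ldots,k\}.
\end{equation}
For constant $S$, \eqref{conds} follows from \eqref{condz} by the chain rule.
\end{lemma}

\emph{Proof}: We first describe one block of length $d$, and then repeat it many times. Fix $\delta>0$ so small that the assumed inequalities hold with $B_j+4\delta$ in place of $B_j$.

\emph{Codebook Generation}: Assign the sequences $u_j^d$ independently and uniformly to $\lceil e^{d(B_j+4\delta)}\rceil$ bins. To each $j\in\cI_a$, assign its own group of $M_j=\lceil e^{d(E_j+2\delta)}\rceil$ nodes of cluster $a$.

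\emph{Encoding}: Given $S^d$, the transmitter draws $X^d$ and the sequences $\bU_j=U_j^d$ memorylessly. It sends $X^d$ and publishes the bin indices $F=(F_1,\ldots,F_k)$.

\emph{Decoding}: A node of group $j$ with output $y^d$ forms the list
\[
\mathcal L_j(y^d)=\Big\{u^d:\ \prod_{i=1}^dP_{U_j|Y_j'}(u_i|y_i)\geq e^{-d(H(U_j|Y'_j)+\delta)}\Big\},
\]
which has at most $e^{d(H(U_j|Y_j')+\delta)}$ members. The node \emph{succeeds} if its list meets bin $F_j$. Let $J_j$ be the position of the first successful node in the group, and let $\hat\bU_j$ be the first member of its list in that bin. If no node succeeds, $J_j=0$ and $\hat\bU_j$ is blank. Write $J=(J_1,\ldots,J_k)$.

\emph{Analysis of the Probability of Error}: Consider the event that $\bU_j$ is in the list and that the likelihood ratio of $(W_j')^d$ to $W_a^d$ is at most $e^{d(E_j+\delta)}$. Under the test channel its probability tends to one, by the law of large numbers. Hence its conditional probability given $(T^d,\bU_j)$ is at least $1/2$, outside a set of vanishing probability. Under the true channel, that conditional probability is then at least $\frac12e^{-d(E_j+\delta)}$. The $M_j$ nodes are conditionally independent, so some list in the group contains $\bU_j$ with probability tending to one.

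The expected number of wrong sequences that lie in bin $F_j$ and in some list of the group is at most
\[
M_j\,e^{d(H(U_j|Y_j')+\delta)}e^{-d(B_j+4\delta)}\leq2e^{-d\delta}.
\]
Thus $\Pr\{\hat\bU_j\neq\bU_j\}\to0$ on average over the binning. By (T1), we can fix binnings for which this holds, $\Delta(F_{\cI_a}|Z^d,\bU_{\cI_{<a}})\to0$ for every $a$, and, under \eqref{conds}, $\Delta(F|S^d)\to0$.

\emph{Analysis of Secrecy}: The bin indices of the clusters before $a$ are functions of $\bU_{\cI_{<a}}$. By (T2) and the chain rule, those of the clusters after $a$ have mutual information $o(d)$ with $(Z^d,\bU_{\cI_{<a}},\bU_{\cI_a})$. Subtracting the length of $F_{\cI_a}$ gives
\begin{equation}\label{equiv}
H(\bU_{\cI_a}|Z^d,F,\bU_{\cI_{<a}})\geq d(R_a-4k\delta)-o(d).
\end{equation}

We now make two changes. Under \eqref{conds}, we draw $F$ uniformly and independently of $S^d$, and draw $(X^d,\bU)$ from its former conditional law given $(S^d,F)$, chosen arbitrarily where undefined. In the Gaussian case, we send zero whenever $\|X^d\|^2>d(P+\epsilon)$. Both changes are $o(1)$ in total variation, so the error bound and \eqref{equiv} remain valid.

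The identities of the successful nodes reveal very little. Given $(T^d,\bU,F,Z^d)$, the groups are independent, and the nodes of group $j$ succeed independently with a common probability $\theta$. Hence $J_j=i\geq1$ has conditional probability $\theta(1-\theta)^{i-1}\leq1/i$. Compare this conditional law with the fixed law on $\{0,\ldots,M_j\}$ proportional to $1/\max\{i,1\}$. The likelihood ratio is at most $2+\log M_j$, so
\[
I(J;\bU,F,Z^d)\leq\sum_j\log(2+\log M_j)=O(\log d).
\]
Combining this with \eqref{equiv} and Fano's inequality, we obtain
\begin{equation}\label{block}
H(\hat\bU_{\cI_a}|Z^d,F,J,\hat\bU_{\cI_{<a}})\geq d(R_a-4k\delta)-o(d),\qquad H(\hat\bU_j|\bU_j,J_j)=o(d).
\end{equation}

\emph{Use of the Public Channel}: Fix a large $d$, which fixes the number of nodes. Run $b\to\infty$ independent blocks, so that $n=bd$, and fix $\eta>0$. The rates below are per block. Order the nodes by cluster, then by group, then by position. For the node $\nu$ at position $i$ of group $j$, let $A_\nu=1\{J_j=i\}$. Let $V_\nu=\hat\bU_j$ if $A_\nu=1$, and let $V_\nu$ be blank otherwise. Put
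\[
h_\nu=H(V_\nu|Z^d,F,J,V_{<\nu}),\qquad \ell_\nu=H(V_\nu|\bU_j,J_j).
\]
Once node $\nu$ knows the sequences $A^b_{\nu'}$ of the earlier nodes in its group, it can compute $A_\nu^b$ and $V_\nu^b$. It publishes $A_\nu^b$, compressed to its conditional entropy given those sequences plus $\eta$. Everyone can decode these messages with vanishing error. If $h_\nu>\ell_\nu+2\eta$, the node also publishes a random bin index of $V_\nu^b$ of rate $\ell_\nu+\eta$. By the Slepian--Wolf theorem, the transmitter then recovers $V_\nu^b$.

\emph{Secret Key Generation}: If $h_\nu>\ell_\nu+2\eta$, the key $K_\nu$ is a second, independent bin index of $V_\nu^b$, of rate $h_\nu-\ell_\nu-2\eta$. Otherwise the key is empty. By (T1), the two indices of node $\nu$ are asymptotically uniform and independent of the $b$ copies of $(Z^d,F,J,V_{<\nu})$. Fix binnings for which this and reliability hold. Induction over the nodes gives \eqref{sec}, with $F^b$ included in the eavesdropper's view.

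The $h_\nu$ of cluster $a$ add up to the first entropy in \eqref{block}. The $\ell_\nu$ of group $j$ add up to the second, since only one $V_\nu$ in the group can vary once $J_j$ is given. The conditional entropies of the $A_\nu$ in group $j$ add up to $H(J_j)\leq\log(M_j+1)$. Divide by $d$ and let $\eta\to0$, then $d\to\infty$, then $\delta\to0$. This gives the stated rates.

Under \eqref{conds}, $F^b$ is independent of $S^n$. The error probability and the secrecy distance are averages over its values, and the power constraint holds surely. We may therefore fix one good value in advance, and the transmitter publishes nothing. \hfill$\blacksquare$

The next lemma is the central step. It shows that a cluster can imitate a receiver with any smaller noise variance. For a scalar $U$ that is jointly Gaussian with $T$, put
\[
\rho_a(U,t)=\frac{(N_a-t)^2}{2N_a}\left(\frac1{\Var(T|U)+t}-\frac1{\Var(T)+t}\right).
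\]

\begin{lemma}\label{gauss}
Let $(S,X,U^{(1)},\ldots,U^{(L)})$ be centered, jointly Gaussian and independent of the noises, with $\E X^2\leq P$ and nonconstant scalars $U^{(a)}$. Let $t_a\in(0,N_a)$ and $r_a=\rho_a(U^{(a)},t_a)$. Suppose that, for every $a$,
\[
R_a=h(U^{(a)}|Z,U^{(<a)})-h(U^{(a)}|Z_{t_a})+\mu_a(t_a)r_a>0 .
\]
Then $(\mathbf R,\mathbf r)\in\cA$. The pair belongs to $\cA_1$ if $Q=0$, or if $L=1$ and $I(U;S)<I(U;Z_t)+\mu(t)r$.
\end{lemma}

\emph{Proof}: We treat each cluster separately and drop its index. Put $p=\Var(T)$, $\sigma=\E[UT]$ and $v=\Var(U|Z_t)>0$. With $w=\Var(T|U)$, we have $\sigma^2=(p-w)\Var(U)$ and $v=(w+t)\Var(U)/(p+t)$. Therefore
\[
r=\frac{\sigma^2(N-t)^2}{2Nv(p+t)^2}.
\]

Let $G_1,\ldots,G_k$ be fresh independent $\mathcal N(0,v/k)$ variables with average $\bar G$. Split $U$ into the pieces
\[
U_j=U/k+G_j-\bar G,\qquad j=1,\ldots,k .
\]
Given $Z_t$, the variable $U/k$ has the same variance as $\bar G$. Hence the pieces are independent given $Z_t$. They are also in linear bijection with the pair consisting of $U$ and the independent vector $(G_j-\bar G)_j$. Let $\Omega$ be $S$, or $Z$ together with the pieces of the earlier clusters. It follows that
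\begin{equation}\label{split}
h(U_1,\ldots,U_k|\Omega)=k\,h(U_1|Z_t)+h(U|\Omega)-h(U|Z_t).
\end{equation}

Choose a test channel in which the noise is slightly aligned with the piece:
\[
Y_j'=T+\gamma U_j+\mathcal N(0,N),\qquad\gamma=\frac{\sigma(N-t)}{v(p+t)} .
\]
We have $\Var(U_j)=v/k+O(k^{-2})$, $\E[U_jT]=\sigma/k$ and $\Var(Y_j')=p+N+O(k^{-1})$. As $k\to\infty$,
\begin{align*}
kE_j&=\frac{k\gamma^2\Var(U_j)}{2N}\to r,\\
kI(U_j;Y_j')&\to\frac{(\sigma+\gamma v)^2}{2v(p+N)}=\frac{\sigma^2(p+N)}{2v(p+t)^2},\\
kI(U_j;Z_t)&\to\frac{\sigma^2}{2v(p+t)} .
\end{align*}
The last two limits differ by $rN/(N-t)=(1+\mu(t))r$. Put $B=h(U_j|Y_j')+E_j$, which does not depend on $j$. Then \eqref{split} gives
\begin{equation}\label{limit}
h(U_1,\ldots,U_k|\Omega)-kB\ \to\ h(U|\Omega)-h(U|Z_t)+\mu(t)r .
\end{equation}
The pieces are exchangeable given $\Omega$, so submodularity gives $h(U_A|\Omega)\geq\frac{|A|}kh(U_1,\ldots,U_k|\Omega)$. If the limit in \eqref{limit} is positive, then $h(U_A|\Omega)>|A|B$ for large $k$ and all nonempty $A$. Thus the hypotheses give the versions of \eqref{condz} and, where needed, \eqref{conds} with differential entropies.

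Finally, fix $k$, quantize each piece with step $\epsilon$, and clip it to a sufficiently large finite range. Each conditional entropy of $|A|$ pieces above becomes the differential entropy plus $|A|\log(1/\epsilon)+o(1)$. The terms in $\log(1/\epsilon)$ cancel in the conditions and in the rates. Quantizing the conditioning pieces only increases the right side of \eqref{condz}. By convexity, quantization does not increase $E_j$. Lemma \ref{code} completes the proof. \hfill$\blacksquare$

\begin{lemma}\label{teams}
For the Gaussian channel, $\cA\subseteq\cC$ and $\cA_1\subseteq\cC_1$.
\end{lemma}

\emph{Proof}: Every coalition has at most $c=\lfloor\max_aN_a/N_e\rfloor$ members. Take a protocol with $m$ nodes, which we call roles, and a prime $q>\max\{m,c\}$. Use new nodes $(i,s)$ with $1\leq i\leq m$ and $s\in\mathbb F_q$, each in the cluster of role $i$. For each $(x,y)\in\mathbb F_q^2$, run the protocol independently in its own time slot with the team $\{(i,x+yi):1\leq i\leq m\}$. Each node is in $q$ teams, and two distinct nodes share at most one team.

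Each node obtains $q$ keys of equal length. Discard them if that length is below $\log_2q$ bits. Otherwise, regard them as elements of a finite field, and multiply their vector by a $(q-c)\times q$ Vandermonde matrix. The result is the node's final key.

Fix a coalition. In a slot whose team avoids it, the coalition only listens. A sufficient statistic for its outputs is $T$ plus noise of variance at least $N_e$. By \eqref{sec}, the keys of all such slots are asymptotically uniform, and independent of the coalition's view and of the other slots. A node outside the coalition has at least $q-c$ keys from such slots. Any $q-c$ columns of the matrix are linearly independent, so \eqref{priv} follows. Condition \eqref{sec} follows in the same way.

The feedback rates are unchanged, and the key rates are multiplied by $1-c/q$. If the nodes speak in the order of their roles and concatenate their $q$ messages, there is still only one round. Now let $q\to\infty$. \hfill$\blacksquare$

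\subsection{Proof of Theorem \ref{th1}}

\emph{Achievability}: Take $X=\sqrt{P/Q}\,S$ if $Q>0$, and $X\sim\mathcal N(0,P)$ otherwise, so that $\Var(T)=\bar P$. Given the $t_a$ and $p_a$, write $T=T^{(1)}+\cdots+T^{(L+1)}$ with independent Gaussian summands of variances $p_0-p_1,\ldots,p_{L-1}-p_L,p_L$. Let $\Gamma_a$ be the bracketed term in \eqref{region}. For a cluster with $\Gamma_a>0$, use the dirty-paper variable \cite{costa83}
\[
U^{(a)}=T^{(a)}+\frac{p_{a-1}-p_a}{p_{a-1}+t_a}\big(T^{(1)}+\cdots+T^{(a-1)}\big).
\]
Then $h(U^{(a)}|Z_{t_a})=h(T^{(a)}|Z_{t_a},T^{(<a)})$ and $h(U^{(a)}|Z,U^{(<a)})\geq h(T^{(a)}|Z,T^{(<a)})$. Hence $h(U^{(a)}|Z,U^{(<a)})-h(U^{(a)}|Z_{t_a})\geq\Gamma_a$. By Lemma \ref{gauss}, we can serve any set of such clusters with $R_a'-\mu_a(t_a)r_a'\geq\Gamma_a$, while the others have $R_a'=r_a'=0$.

Suppose that $(\mathbf R,\mathbf r)$ satisfies the condition of the theorem but is not in $\cA$. The set $\cA$ is closed and convex, and is preserved by lowering key rates or raising feedback rates. So there are weights $\theta_a,\beta_a\geq0$ with
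\[
\sum_a(\theta_aR_a-\beta_ar_a)>\sup_{(\mathbf R',\mathbf r')\in\cA}\sum_a(\theta_aR_a'-\beta_ar_a').
\]
We may increase the $\beta_a$ slightly to make them positive. When $\theta_a>0$, choose $t_a$ with $\mu_a(t_a)=\beta_a/\theta_a$, and choose the other $t_a$ arbitrarily. By \eqref{region}, the left side is at most $\sum_a\theta_a\Gamma_a$. Serving the clusters with $\theta_a\Gamma_a>0$ shows that the right side is at least this sum, a contradiction. For $Q=0$, the same argument applies to $\cA_1$. Lemma \ref{teams} completes the achievability proof.

\emph{Converse}: Fix an interactive protocol and a set $\mathcal V$ of nodes in cluster $a$. Let $K$ be their keys, and let $\cM$ be the product of their message sets. Let $f_{\nu,\psi,k}(y)$ be the probability that node $\nu$, given the output sequence $y$ and the other terminals' messages in $\psi$, sends its own messages in $\psi$ and selects the key $k_\nu$. The noises and the private randomness are independent. Hence the joint law of $(\Psi,K,T^n,(Y_\nu^n)_{\nu\in\mathcal V})$ is
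\begin{equation}\label{factor}
\alpha_\psi(dx)\prod_{\nu\in\mathcal V}f_{\nu,\psi,k}(y_\nu)\,W_a^n(dy_\nu|x).
\end{equation}
Here $\alpha_\psi$ refers to the experiment in which the messages of $\mathcal V$ are frozen at their values in $\psi$. It is the law of $T^n$ in that experiment, restricted to the event that the transcript is $\psi$. For each frozen value, the masses of the $\alpha_\psi$ add up to one, so their total mass is $|\cM|$.

Let $\Lambda_{\psi,k}(x)=\prod_\nu\int f_{\nu,\psi,k}(y)W_a^n(dy|x)$ and $\Lambda_\psi=\sum_k\Lambda_{\psi,k}$. The law of $(\Psi,T^n)$ is $\Lambda_\psi(x)\alpha_\psi(dx)$, and $P(k|\psi,x)=\Lambda_{\psi,k}(x)/\Lambda_\psi(x)$. By Jensen's inequality,
\begin{equation}\label{cost}
\E[-\log\Lambda_\Psi(T^n)]\leq\log\E[1/\Lambda_\Psi(T^n)]\leq\log|\cM| .
\end{equation}
The factorization \eqref{factor} also holds with the transmitter's private variables included in $\alpha_\psi$. So $K$ is independent of those variables given $(\Psi,T^n)$, and Fano's inequality gives
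\begin{equation}\label{fano}
H(K|\Psi,T^n)=o(n).
\end{equation}

Now let $\mathcal V$ be the whole cluster, and let $0<t<N_a$. Put
\[
\Lambda^t_{\psi,k}=\prod_\nu\sP_{N_a-t}f_{\nu,\psi,k},\qquad\Lambda^t_\psi=\sum_k\Lambda^t_{\psi,k}=\prod_\nu\sP_{N_a-t}\Big(\sum_{k_\nu}f_{\nu,\psi,k}\Big).
\]
The ratio $\Lambda^t_{\psi,k}(z)/\Lambda_\psi^t(z)$ is a probability mass function in $k$. Apply the left inequality of \eqref{rhc} to each factor of the numerator, and the right inequality to each factor of the denominator. This gives
\begin{align}
H(\bK_a|\Psi,Z_t^n)&\leq\E\big[-\log\Lambda^t_{\Psi,\bK_a}(Z_t^n)+\log\Lambda^t_\Psi(Z_t^n)\big]\nonumber\\
&\leq\E\big[-(1+\mu_a(t))\log\Lambda_{\Psi,\bK_a}(T^n)+\log\Lambda_\Psi(T^n)\big]\nonumber\\
&=(1+\mu_a(t))H(\bK_a|\Psi,T^n)+\mu_a(t)\,\E[-\log\Lambda_\Psi(T^n)]\nonumber\\
&\leq n\mu_a(t)r_a+o(n).\label{virtual}
\end{align}

The rest is an entropy power argument of the kind used for degraded broadcast channels with an eavesdropper \cite{eu}. Let $t_1\geq\cdots\geq t_L$ and $G_a=(\Psi,\bK_1,\ldots,\bK_a)$. By \eqref{sec}, (T2) and \eqref{virtual},
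\begin{equation}\label{diff}
n\big(R_a-\mu_a(t_a)r_a\big)\leq H(\bK_a|G_{a-1},Z^n)-H(\bK_a|G_{a-1},Z_{t_a}^n)+o(n).
\end{equation}
If $t_a\geq N_e$, the difference of entropies is at most zero, and we put $p_a=\bar P$. For $t<N_e$, define
\[
D_a(t)=\frac1n\big[I(T^n;Z_t^n|G_a)-I(T^n;Z^n|G_a)\big]=\frac12\log\frac{N_e\,e_{G_a}(t)}{t\,e_{G_a}(N_e)} .
\]
Since $\E\|T^n\|^2\leq n\bar P$, \eqref{epi} gives $0\leq D_a(t)\leq g(\bar P,t)$. For $t_a<N_e$, the difference of entropies in \eqref{diff} is nonnegative and equals $n[D_{a-1}(t_a)-D_a(t_a)]$.

For such $a$, define $p_a\in[0,\bar P]$ by $g(p_a,t_a)=D_a(t_a)$. The concave function
\[
t\mapsto e_{G_a}(t)-e_{G_a}(N_e)\frac{p_a+t}{p_a+N_e}
\]
vanishes at $t_a$ and at $N_e$, so it is nonpositive for $t\leq t_a$. That is, $D_a(t)\leq g(p_a,t)$ for $t\leq t_a$. Using this for the preceding cluster, or the bound $g(\bar P,t)$ if $p_{a-1}=\bar P$, we get
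\[
g(p_a,t_a)=D_a(t_a)\leq D_{a-1}(t_a)\leq g(p_{a-1},t_a).
\]
Hence $p_a\leq p_{a-1}$, and \eqref{diff} gives \eqref{region} up to $o(1)$. The $p_a$ range over a compact set, so the conclusion passes to the limit in $n$ and to the closure. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{th2}}

For fixed $p$ and $\varphi$, put $w=p\sin^2\omega$ and
\[
f(\omega,t)=\frac12\log\frac{p+t}{w+t}+\mu(t)r,\qquad \iota(\omega)=\frac12\log\frac{p+N}{w+N}.
\]
Let $s(\omega)$ be the left side of \eqref{cover}.

\emph{Achievability}: Take a feasible triple with a positive objective. If $\varphi+\omega<\pi/2$, increase $\varphi$ slightly, at an arbitrarily small cost in power. We may thus assume $s(\omega)<\Phi(p,\omega)$. Choose jointly Gaussian $(S,T,U)$ with $\Var(T)=p$. Give the pairs $(S,T)$, $(T,U)$ and $(S,U)$ the correlation coefficients $\cos\varphi$, $\cos\omega$ and $\cos(\min\{\varphi+\omega,\pi/2\})$. Put $X=T-S$. Then $\Var(T|U)=w$, $I(U;S)=s(\omega)$ and $I(U;Z)=\iota(\omega)$.

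The function $\rho(U,t)$ is continuous in $t$ and tends to zero as $t\to N$. If it equals $r$ at some $t$, then
\[
I(U;Z_t)+\mu(t)\rho(U,t)=f(\omega,t)\geq\Phi(p,\omega).
\]
Otherwise it stays below $r$, which forces $w>0$. As $t\to0$, the left side then tends to $\frac12\log(p/w)\geq\Phi(p,\omega)$. In both cases, Lemmas \ref{gauss} and \ref{teams} give $(\Phi(p,\omega)-\iota(\omega),r)\in\cC_1$.

\emph{Converse}: By time sharing with an idle period, it suffices to consider pairs $(R,r)$ that are achievable. Let $V=(\Psi,\bK)$. In a one-round protocol, $S^n\to T^n\to V$ is a Markov chain, and $\Lambda_v(x)=P(v|x)$. Moreover, $\Lambda^t_v(z)$ is the law of $V$ when the nodes observe $z$ in independent noises of variance $N-t$. So \eqref{rhc} gives
\[
H(V|Z_t^n)\leq(1+\mu(t))H(V|T^n).
\]
For a single node, this is \cite[(59)]{lo}. Since $H(V|T^n)\leq nr+o(n)$ by \eqref{fano},
\begin{equation}\label{vt}
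I(V;S^n)\leq I(V;T^n)\leq I(V;Z_t^n)+n\mu(t)r+o(n).
\end{equation}
Also, $H(\Psi|Z^n)\geq H(\Psi|T^n)=H(V|T^n)-o(n)$. Hence
\begin{equation}\label{kv}
nR\leq H(V|Z^n)-H(\Psi|Z^n)+o(n)\leq I(V;T^n)-I(V;Z^n)+o(n).
\end{equation}

Let $\Sigma$ be the second moment matrix of $(S_i,T_i)$, averaged over $i$. Write $\Sigma_{TT}=p$ and $|\Sigma_{ST}|=\sqrt{pQ}\cos\varphi$. The power constraint implies \eqref{pow}. Pass to a subsequence on which $\Sigma$ converges. For a fixed $t$, let $M$ be the averaged error covariance matrix of the conditional mean of $(S_i,T_i)$ given $(V,Z_t^n)$. Pass to a further subsequence on which $M$ converges. We work with the limits, so that $p$ and $\varphi$ do not depend on $t$. If $p=0$, then \eqref{vt} and \eqref{kv} give $R\leq\mu(t)r$ for all $t$, so $R=0$. Assume $p>0$.

We have
\[
I(V;S^n)-I(V;Z_t^n)=h(S^n)-h(Z_t^n)+h(Z_t^n|V,S^n)-h(S^n|V,Z_t^n).
\]
The third term is at least $\frac n2\log(2\pi et)$. Bounding the two negative terms by Gaussian entropies and using \eqref{vt}, we get
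\begin{equation}\label{mss}
\frac12\log\frac{Qt}{(p+t)M_{SS}}\leq\mu(t)r .
\end{equation}
By (T4), $e_V(N)/e_V(t)\leq1+(N-t)(1/t-M_{TT}/t^2)$. Use this in \eqref{vt} and \eqref{kv}, together with \eqref{epi} for constant $G$. This gives
\begin{equation}\label{mtt}
R\leq\frac12\log\frac{p+t}{p+N}+\frac12\log\Big(1+(N-t)\Big(\frac1t-\frac{M_{TT}}{t^2}\Big)\Big)+\mu(t)r .
\end{equation}

We now relate $M_{SS}$ to $M_{TT}$. Let $u=(u_S,u_T)=(M_{SS},M_{ST})/\sqrt{M_{SS}}$. Then $uu^\top\preceq M$ and $u_T^2\leq M_{TT}\leq pt/(p+t)<t$. For $y\in\mathbb R^2$ and $c\in\mathbb R$, one possible estimate of $y\cdot(S_i,T_i)+cT_i$ is $cZ_{t,i}$. Hence
\[
(y\cdot u+cu_T)^2\leq y^\top\Sigma y+c^2t .
\]
Taking $c=u_T(y\cdot u)/(t-u_T^2)$ shows that $\zeta\zeta^\top\preceq\Sigma$, where $\zeta=u\sqrt{t/(t-u_T^2)}$.

Define $\omega$ by $w=p\sin^2\omega=\zeta_T^2$, so that $u=\zeta\sqrt{t/(w+t)}$. Since $\zeta\zeta^\top\preceq\Sigma$, there are two vectors with Gram matrix $\Sigma$ and a unit vector whose inner products with them are $\zeta_S$ and $\zeta_T$. The triangle inequality for angles between lines gives $\zeta_S^2\leq Qe^{-2s(\omega)}$. Therefore
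\[
M_{SS}\leq\frac{Qt}{w+t}e^{-2s(\omega)},\qquad M_{TT}\geq\frac{wt}{w+t}.
\]
Substituting in \eqref{mss} and \eqref{mtt}, we find that for each $t$ there is an $\omega$ with
\begin{equation}\label{eacht}
s(\omega)\leq f(\omega,t),\qquad R\leq f(\omega,t)-\iota(\omega).
\end{equation}

It remains to find one $\omega$ that works for all $t$. The first inequality in \eqref{eacht} always holds for $\omega\geq\pi/2-\varphi$. For smaller $\omega$, it reads
\[
e^{2\mu(t)r}(p+t)\sin^2(\varphi+\omega)-p\sin^2\omega-t\geq0 .
\]
The left side is a constant plus a sinusoid in $2\omega$. So the solutions form an arc modulo $\pi$, which contains $\pi/2-\varphi$ and omits $-\varphi$. Hence, within $[0,\pi/2]$, the first inequality in \eqref{eacht} holds exactly on an interval $[\omega_t,\pi/2]$. Since $f-\iota$ is nonincreasing in $\omega$, we have $R\leq f(\omega_t,t)-\iota(\omega_t)$.

Put $\omega^*=\sup_t\omega_t$, which satisfies \eqref{cover}. If $\omega^*=0$, taking the infimum over $t$ gives $R\leq\Phi(p,0)-\iota(0)$. Otherwise, choose values of $t$ with $0<\omega_t\to\omega^*$. For these, $f(\omega_t,t)=s(\omega_t)$ by continuity. Thus
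\[
R\leq s(\omega^*)-\iota(\omega^*)\leq\Phi(p,\omega^*)-\iota(\omega^*),
\]
which proves the converse. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{th3}}

For a finite channel, \eqref{kappa} is equivalent to the statement that
\begin{equation}\label{uform}
I(U;Y')-I(U;Z)\leq(1+\kappa)\,D(W'\|W_a|P_{TU})
\end{equation}
for all finite-valued $U$, all laws $P_{TU}$, and all test channels $W'$ from $(T,U)$ to $Y'$. To get \eqref{uform}, average \eqref{kappa} over $U$ with $\pi=P_T$, and use $I(U;Y')\leq\E D(P_{Y'|U}\|\pi W_a)$. For the other direction, let $U=1$ with probability $\epsilon$, and then let $(T,Y')\sim P'$. When $U=0$, let $T\sim(\pi-\epsilon P_T')/(1-\epsilon)$ and use the true channel. Dividing \eqref{uform} by $\epsilon$ and letting $\epsilon\to0$ gives \eqref{kappa}.

\emph{Achievability}: Fix a cluster with $0<\kappa_a'<\kappa_a$. We first obtain a protocol of the type in Lemma \ref{code} with $R_a>\kappa_a'r_a$. In the Gaussian case, apply Lemma \ref{gauss} with $U=T$ and $t=N_e$.

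In the finite case, choose $(P_{TU},W')$ that violates \eqref{uform} for $\kappa=\kappa_a'$. Let $P_S^*$ be its state marginal. For a small $\epsilon>0$, the transmitter marks time $i$ with probability $\epsilon P_S^*(S_i)/P_S(S_i)$, and publishes the marks. The states at marked times are i.i.d.\ with law $P_S^*$. Apply Lemma \ref{code} with $k=1$ at the first $\lfloor\epsilon n/2\rfloor$ marked times, and send a fixed symbol at all other times. Per time used, the key rate approaches $I(U;Y')-I(U;Z)-E_1>\kappa_a'E_1$, and the feedback rate approaches $E_1$.

In the resulting protocol, some node $\nu$ has a key rate above $\kappa_a'$ times its own feedback rate. Keep only this node. The transmitter knows $T^n$, so it can simulate all the other nodes. It appends the messages of the nodes before $\nu$ to its own message. Reliability and secrecy of $K_\nu$ are preserved.

The transmitter's message has length $O(n)$. Instead of publishing it, the transmitter sends it to node $\nu$ with an ordinary channel code in $O(n)$ further channel uses, treating the state as noise. The eavesdropper learns no more from these uses than from the message itself. Both rates shrink by the same constant factor.

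Time sharing among the clusters and an idle period now gives $R_a=\kappa_a'r_a$ for all small $\mathbf r$. Each node's message depends only on its own output. In the Gaussian case, a coalition that omits a node only listens during that node's slot, so \eqref{priv} follows from \eqref{sec}.

\emph{Converse}: In the Gaussian case, use \eqref{virtual} with $t=N_e$. In the finite case, put $\kappa=\kappa_a<\infty$. We first show that \eqref{uform} holds for the $n$-fold channels. Generate $Z^n$ from $T^n$ independently of $(U,Y'^n)$, and let $G_i=(Y'^{i-1},Z_{i+1}^n)$. By the Csisz\'ar sum identity, \eqref{uform} conditioned on $G_i$, and convexity of divergence,
\begin{align*}
I(U;Y'^n)-I(U;Z^n)&=\sum_i\big[I(U;Y_i'|G_i)-I(U;Z_i|G_i)\big]\\
&\leq(1+\kappa)\sum_i\E D\big(P_{Y_i'|U,T_i,G_i}\|W_a(\cdot|T_i)\big)\\
&\leq(1+\kappa)\sum_i\E D\big(P_{Y_i'|U,T^n,Y'^{i-1}}\|W_a(\cdot|T_i)\big).
\end{align*}
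The last sum is the $n$-fold conditional divergence. Hence \eqref{kappa} also holds for the $n$-fold channels.

Use \eqref{factor}--\eqref{fano} with $\mathcal V$ a single node, whose output is $Y^n$ and whose key is $K$. Fix $\psi$, and let $\pi$ be $\alpha_\psi$ normalized to a probability. Put $D_\psi=D(P_{Y^n|T^n,\psi}\|W_a^n|P_{T^n|\psi})$. Apply \eqref{kappa} to the law of $(T^n,Y^n)$ given $(\psi,k)$, and average over $k$:
\begin{align*}
&I(K;Y^n|\psi)-I(K;Z^n|\psi)+D(P_{Y^n|\psi}\|\pi W_a^n)-D(P_{Z^n|\psi}\|\pi W_e^n)\\
&\qquad\leq(1+\kappa)\big[D_\psi+I(K;Y^n|T^n,\psi)\big].
\end{align*}
By \eqref{factor}, the density of $P_{T^nY^n|\psi}$ with respect to $\pi\times W_a^n$ depends only on $y^n$. Therefore
\[
D(P_{Y^n|\psi}\|\pi W_a^n)=D(P_{T^n|\psi}\|\pi)+D_\psi\geq D(P_{Z^n|\psi}\|\pi W_e^n)+D_\psi .
\]
The density of $P_{Y^n|T^n,\psi}$ with respect to $W_a^n$ is at most $1/\Lambda_\psi(T^n)$. So $\E D_\Psi\leq\log|\cM|$ by \eqref{cost}. Also, $K\to(Y^n,\Psi)\to T^n$ is a Markov chain, so $H(K|Y^n,\Psi)\leq H(K|T^n,\Psi)=o(n)$. Averaging over $\psi$ gives
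\[
H(K|Z^n,\Psi)\leq\kappa\log|\cM|+o(n).
\]
By \eqref{sec} and (T2), the left side is the length of the node's key up to $o(n)$. Summing over the nodes of the cluster gives $R_a\leq\kappa_ar_a$. \hfill$\blacksquare$

\end{document}
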